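\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\wt}{\widetilde}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Moving controls for stochastic heat equations with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
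We study heat equations with memory, either in a lower order term or in the Laplacian, driven by a linear multiplicative noise whose coefficient is smooth in space and bounded away from zero. For nonzero exponential polynomial kernels, we prove that the equation is memory-type null controllable from every neighborhood of a closed space-time set if and only if this set meets the graph of every continuous curve in the domain. When it does not, we identify the initial states that can be controlled. In particular, it is not enough for the control to cover the domain, however small the noise is. Necessity follows from a unique continuation theorem along curves, valid for every smooth kernel that is not flat at the origin. Sufficiency is obtained by constructing a single control in the drift. We also show that, among entire kernels of exponential type, only exponential polynomials allow null controllability, unless the closed control region contains the whole domain at the final time.
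\end{abstract}

\maketitle

\section{Introduction}

Memory and noise are two standard corrections to the heat equation, and each has its own controllability theory. This paper concerns equations in which both are present.

Let $\Omega\subset\R^n$ be a bounded connected open set with $C^\infty$ boundary, let $T>0$, and put $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Xi,\cF,\mathbb P)$, with augmented natural filtration $\F=\{\cF_t\}$. We consider
\begin{equation}\label{eq}
\left\{
\begin{array}{ll}
\displaystyle dy=\Big[\Delta y+\int_0^tM(t-s)Py(s)\,ds+u\Big]dt+(ay+v)\,dW(t)&\mbox{in }Q,\\[2mm]
y=0&\mbox{on }\Sigma,\\[1mm]
y(0)=y_0&\mbox{in }\Omega .
\end{array}
\right.
\end{equation}
Here $y_0\in L^2(\Omega)$, $M$ is a real memory kernel, $a=a(t,x)$ is a possibly random coefficient, and $P$ is either the identity $I$ or $\Delta$. The second choice gives the Coleman--Gurtin model \cite{CG}. The controls $u$ and $v$ are progressively measurable and square integrable. They are \emph{supported in} a set $\cO\subset\overline Q$ if, almost surely, they vanish a.e.\ outside $\cO$. We localize both controls, since a control $v$ acting everywhere could simply cancel the noise.

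Suppose first that there is no memory. Then \eqref{eq} is null controllable with $u$ acting in any fixed nonempty open set and $v$ acting everywhere \cite{TZ}. If $a$ does not depend on $x$, one may take $v=0$ \cite{Lu}. For space-dependent $a$ the situation is more delicate; see the positive results of \cite{LW} and the counterexample of \cite{HL}.

Suppose next that there is no noise. Then memory generally destroys null controllability from a fixed subdomain \cite{GI,HP,IP}, and this remains so for space-dependent kernels \cite{SV}. Chaves-Silva, Zhang and Zuazua \cite{CZZ}, building on \cite{CRZ}, restored it by letting the control move. For kernels equal to a polynomial times an exponential, they steered both the state and the memory term to zero. Their proof uses Carleman estimates and five geometric conditions \cite[Assumption 4.1]{CZZ}. These require, among other things, that the control region cover $\Omega$ in the course of time, that it cut $\Omega$ in two during some time interval, and that
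\begin{equation}\label{curve}
\mbox{\emph{every continuous curve $\gamma:[0,T]\to\Omega$ lie in the control region at some time.}}
\end{equation}

The conditions that go beyond covering have been regarded as a price of the method, and so has the form of the kernel; see \cite[Sections 4 and 5]{CZZ} and \cite{LZZ}. The deterministic theory supports this view. For $P=I$ and any nonzero analytic kernel, Wang, Zhang and Zuazua \cite[Theorem 1.5]{WZZ2} proved the observability inequality that yields $y(T)=0$, assuming only that almost every point spends a uniformly positive time in the control region. See also \cite{JG} for sums of exponentials.

The stochastic problem was proposed in \cite[Section 5]{CZZ}, and we know of no earlier result on moving controls for \eqref{eq} with both memory and noise. We show that the answer is different from the deterministic one: in the presence of a nondegenerate noise, \eqref{curve} cannot be dispensed with.

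The reason can be seen when $P=I$ and $M\equiv a\equiv1$. Put $z(t)=\int_0^ty(s)\,ds$ and $Y=y-\Delta z$. Wherever the controls vanish,
\begin{equation}\label{toy}
dY=z\,dt+y\,dW(t),\qquad dz=y\,dt .
\end{equation}
No space derivative is left. If $y(T)=z(T)=0$ on an open set where the controls have stopped acting, then $Y(T)=0$ and $z(t)=-\int_t^Ty(s)\,ds$ there. So \eqref{toy} is a homogeneous backward stochastic equation for the pair $(Y,y)$, and its only adapted solution is zero. Thus the state must already be zero when the control leaves a point for the last time. We shall prove that this zero set then spreads, backward in time, along every curve that avoids the control.

We use the following stochastic version of the notion introduced in \cite{CZZ}.

\begin{definition}\label{def}
Let $\cO\subset\overline Q$. A state $y_0\in L^2(\Omega)$ is null controllable from $\cO$ if there are controls $u,v$ supported in $\cO$ such that $y(T)=0$ a.s. Given a second kernel $\wt M$, it is memory-type null controllable from $\cO$ if the controls can be chosen so that
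\begin{equation}\label{target}
y(T)=0\quad\mbox{and}\quad\int_0^T\wt M(T-s)y(s)\,ds=0\qquad\mbox{a.s.}
\end{equation}
Equation \eqref{eq} has one of these properties if every $y_0\in L^2(\Omega)$ has it.
\end{definition}

We now describe the results. Assume that $a$ is smooth in $x$, with bounded derivatives, and that $|a|$ is bounded below by a positive constant. Assume also that $M$ is smooth and does not vanish to infinite order at $0$. Let $K\subset\overline Q$ be closed, and let $\cE_0$ be the set of starting points $\gamma(0)$ of the continuous curves $\gamma:[0,T]\to\Omega$ whose graphs avoid $K$.

\begin{itemize}
\item Every state that is null controllable from $K$ vanishes on $\cE_0$ (Theorem \ref{thm-uc}).

\item If $M$ and $\wt M$ are exponential polynomials, the states that are memory-type null controllable from every neighborhood of $K$ are exactly those that vanish on $\cE_0$. The drift control alone suffices, and it leaves the system at rest. Hence all states can be controlled in this sense if and only if $K$ satisfies \eqref{curve}. This is our main result (Theorem \ref{thm-main}).

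\item If $M$ is entire of exponential type but not an exponential polynomial, and $K$ does not contain $\{T\}\times\Omega$, then \eqref{eq} is not null controllable from $K$. The same is true for kernels such as $(1+t)^{-\alpha}$, $\alpha>0$ (Theorem \ref{thm-ker}).
\end{itemize}

The obstructions are already present when $a$ is an arbitrarily small nonzero constant. For such a coefficient the equation without memory is null controllable from any fixed nonempty open set, so they come from the interaction of noise and memory.

\begin{remark}
For equations with memory in the diffusion, it was suggested in \cite{CZZ} to require also $\int_0^T\widehat M(T-s)y(s)\,dW(s)=0$ for a third kernel $\widehat M$. By the It\^o isometry, this means $\widehat M(T-s)y(s)=0$ for a.e.\ $s$, which forces $y_0=0$ if $\widehat M$ is analytic and nonzero. We therefore do not impose it. Memory in the diffusion coefficient is discussed in Remark \ref{rem-pos}.
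\end{remark}

Section \ref{s2} rewrites the two models in a common form and proves two auxiliary lemmas. Section \ref{s3} establishes unique continuation along curves. Section \ref{s4} constructs the controls and proves the characterization and the restriction on the kernel. Section \ref{s5} collects questions that we leave unanswered.

\section{Reformulation and auxiliary results}\label{s2}

We write $(M*y)(t)=\int_0^tM(t-s)y(s)\,ds$, denote by $\la\cdot,\cdot\ra$ the $L^2$ inner product in $x$, and put $D=H^2(\Omega)\cap H^1_0(\Omega)$. For a separable Hilbert space $H$, $L^2_\F(s,t;H)$ is the space of progressively measurable processes with $\E\int_s^t|f|_H^2\,dr<\infty$, and $C_\F([s,t];H)$ is the space of continuous adapted processes with $\E\sup|f|_H^2<\infty$. The letter $C$ denotes deterministic constants.

\begin{assumption}\label{ass}
The kernel $M$ belongs to $C^\infty([0,\infty))$, and $M^{(\ell)}(0)\ne0$ for some integer $\ell\ge0$. The coefficient $a$ is progressively measurable and $C^\infty$ in $x$. Each $\partial_x^\alpha a$, $|\alpha|\ge0$, is bounded on $Q\times\Xi$, and $|a|\ge a_0$ for a constant $a_0>0$.
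\end{assumption}

If $P=I$, put $w=y$, $R=0$ and $M_0=M$. If $P=\Delta$, put $w=y+M*y$ and $M_0=0$, and let $R$ be the smooth solution of $R+M+M*R=0$. In both cases $y=w+R*w$, and the equation in \eqref{eq} reads
\begin{equation}\label{eq-y}
dy=(\Delta w+M_0*y+u)\,dt+(ay+v)\,dW .
\end{equation}
Equivalently,
\begin{equation}\label{eq-w}
dw=(\Delta w+cw+N*w+u)\,dt+(ay+v)\,dW,\qquad y=w+R*w,
\end{equation}
where $(c,N)=(0,M)$ if $P=I$, and $(c,N)=(-R(0),-R')$ if $P=\Delta$.

We recall two standard facts about $dw=(\Delta w+f)\,dt+g\,dW$ on $(s,T)$, with Dirichlet conditions (see \cite{DZ,LZ}). If $w(s)\in L^2(\Xi,\cF_s;L^2(\Omega))$ and $f,g\in L^2_\F(s,T;L^2(\Omega))$, there is a unique solution in
\[
C_\F([s,T];L^2(\Omega))\cap L^2_\F(s,T;H^1_0(\Omega)).
\]
If, in addition, $w(s)$ and $g$ are square integrable with values in $H^1_0(\Omega)$, then $w\in L^2_\F(s,T;D)$. By the first fact and a contraction argument, \eqref{eq-w}, and hence \eqref{eq}, has a unique solution in the displayed space with $s=0$. The equations hold in $H^{-1}(\Omega)$.

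Our first lemma is the elementary estimate behind uniqueness for backward stochastic equations \cite{PP}.

\begin{lemma}\label{lem-orth}
Let $f,g\in L^2_\F(s,t;H)$. If $\int_s^tf\,dr+\int_s^tg\,dW$ is $\cF_s$-measurable, then
\[
\E\int_s^t|g|_H^2\,dr\le(t-s)\,\E\int_s^t|f|_H^2\,dr .
\]
\end{lemma}

\begin{proof}
Call the two integrals $I_f$ and $I_g$. Since $I_g$ is orthogonal to all square integrable $\cF_s$-measurable variables, $\E|I_g|_H^2=-\E(I_g,I_f)_H$. Hence $\E|I_g|_H^2\le\E|I_f|_H^2$. The It\^o isometry and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

The second lemma is deterministic. The integral kernel in its proof is the one used in \cite{WZZ1} to express the flow with memory through the heat semigroup; compare the subordination principle in \cite{Pr}. We use the fact that the corresponding transform is invertible and acts on local solutions.

\begin{lemma}\label{lem-det}
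Let $B$ be an open ball, $B'\subset B$ a nonempty open set, $\tau>0$, $g\in L^2(B)$ and $\psi\in L^2(0,\tau;L^2(B))$. Suppose that, for each $\varphi\in C_0^\infty(B)$ and a.e.\ $t\in(0,\tau)$,
\begin{equation}\label{weak}
\la\psi(t),\varphi\ra=\la g,\varphi\ra+\int_0^t\big[\la\psi,\Delta\varphi\ra+\la c\psi+N*\psi,\varphi\ra\big]dr .
\end{equation}
If $\psi=0$ in $(0,\tau)\times B'$, then $g=0$ in $B$.
\end{lemma}

\begin{proof}
Multiplying $\psi$ and $N$ by $e^{-ct}$, we may suppose that $c=0$. Let $N^{*j}$ be the $j$-th convolution power of $N$, and define
\[
k(t,r)=\sum_{j\ge1}\frac{r^j}{j!}N^{*j}(t),\qquad (Sq)(t)=q(t)+\int_0^tk(t-r,r)q(r)\,dr .
\]
The series and its $r$-derivative converge uniformly on $[0,\tau]^2$. Moreover, $k(t,0)=0$ and $\partial_rk(\cdot,r)=N+N*k(\cdot,r)$. Writing the integral as $\int_0^tk(r,t-r)q(t-r)\,dr$ and differentiating, we obtain
\begin{equation}\label{inter}
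(Sq)'-N*Sq=S(q'),\qquad (Sq)(0)=q(0),\qquad q\in H^1(0,\tau).
\end{equation}

The operator $S$ is the identity plus a Volterra operator with bounded kernel. It is therefore invertible on $L^2(0,\tau)$ and on $L^2(0,\tau;L^2(B))$. Put $V=S^{-1}\psi$. Since $S$ acts only in time, $V=0$ in $(0,\tau)\times B'$.

Fix $\varphi\in C_0^\infty(B)$ and set $q(t)=\la g,\varphi\ra+\int_0^t\la V,\Delta\varphi\ra\,dr$. By \eqref{inter} and \eqref{weak}, both $Sq$ and $\la\psi,\varphi\ra$ solve
\[
p'-N*p=\la\psi,\Delta\varphi\ra,\qquad p(0)=\la g,\varphi\ra .
\]
This scalar Volterra problem has only one solution. Hence $q=\la V,\varphi\ra$, that is,
\begin{equation}\label{heat}
\la V(t),\varphi\ra=\la g,\varphi\ra+\int_0^t\la V,\Delta\varphi\ra\,dr .
\end{equation}
Thus $V$ solves the heat equation in $(0,\tau)\times B$ in the sense of distributions. It is then smooth, and analytic in $x$. Since it vanishes in $(0,\tau)\times B'$, it vanishes identically, and \eqref{heat} gives $g=0$.
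\end{proof}

\section{Unique continuation along curves}\label{s3}

In this section Assumption \ref{ass} holds and $y$ is a solution of \eqref{eq}. Let $0\le t_0<t_1\le T$, and let $B$ be an open ball with $\overline B\subset\Omega$. We call the cylinder $[t_0,t_1]\times B$ \emph{uncontrolled} if $u=v=0$ in it. Nothing is assumed about $y$ on its lateral boundary, or about the history of $y$ before $t_0$.

\subsection{Propagation in time}

The following backward uniqueness property is local in space. It is false for $M\equiv0$ and constant $a$, because of the null controllability result of \cite{Lu}.

\begin{proposition}\label{prop-time}
Let $[t_0,t_1]\times B$ be uncontrolled. If $y(t_1)=0$ in $B$ a.s., then $y=0$ in $[t_0,t_1]\times B$ a.s.
\end{proposition}

\begin{proof}
It is enough to prove that $y=0$ in $[t_1-h,t_1]\times B$ for some $h>0$. Indeed, by continuity there is a smallest $t_*\in[t_0,t_1]$ such that $y=0$ in $[t_*,t_1]\times B$ a.s. If $t_*>t_0$, the local statement applied at $t_*$ gives a contradiction.

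\medskip
\emph{Step 1: the state vanishes to infinite order at $t_1$, as a distribution.}
For $\kappa\in C_0^\infty(B)$, integers $j\ge0$ and $0<h\le t_1-t_0$, we claim that
\begin{equation}\label{flat}
e_j(\kappa,h):=\E\int_{t_1-h}^{t_1}|\kappa y(t)|^2_{H^{-2j}(\R^n)}\,dt\le C_{j,\kappa}\,h^j .
\end{equation}
The constants may depend on the solution, but not on $h$. The case $j=0$ is clear.

Put $s=t_1-h$. We integrate the equation over $(s,t_1)$, multiply by $\kappa$, and use $\kappa y(t_1)=0$:
\begin{align*}
&\int_s^{t_1}\kappa\Big[\Delta y(t)+\int_s^tM(t-r)Py(r)\,dr\Big]dt+\int_s^{t_1}\kappa ay\,dW\\
&\hspace{4cm}=-\kappa y(s)-\kappa\int_s^{t_1}\!\!\int_0^sM(t-r)Py(r)\,dr\,dt .
\end{align*}
The right-hand side is $\cF_s$-measurable. Choose $\wt\kappa\in C_0^\infty(B)$ equal to $1$ near the support of $\kappa$. In the first integral, $y$ may be replaced by $\wt\kappa y$. Lemma \ref{lem-orth}, with $H=H^{-2j-2}(\R^n)$, gives
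\[
\E\int_s^{t_1}|\kappa ay|^2_{H^{-2j-2}(\R^n)}\,dt\le Ch\,e_j(\wt\kappa,h).
\]
By Assumption \ref{ass}, multiplication by $\wt\kappa/a$ is uniformly bounded on $H^{-2j-2}(\R^n)$. Hence $e_{j+1}(\kappa,h)\le Ch\,e_j(\wt\kappa,h)$, and \eqref{flat} follows by induction.

\medskip
\emph{Step 2: a moment of the history vanishes.}
Fix $\varphi\in C_0^\infty(B)$ and put $m(t)=\la(M*y)(t),P\varphi\ra$. For $s\in[t_0,t_1]$,
\[
\int_s^{t_1}m\,dt=-\la y(s),\varphi\ra-\int_s^{t_1}\la y,\Delta\varphi\ra\,dt-\int_s^{t_1}\la y,a\varphi\ra\,dW .
\]
Using \eqref{flat} with $\kappa=1$ on the support of $\varphi$, we get, for every $j$,
\begin{equation}\label{mflat}
\E\int_{t_1-h}^{t_1}\Big|\int_s^{t_1}m\,dt\Big|^2ds\le C_jh^j .
\end{equation}

Let $\ell$ be the smallest integer with $M^{(\ell)}(0)\ne0$. Then $m\in C^{\ell+1}([0,T];L^2(\Xi))$, and $m^{(i)}=\la M^{(i)}*y,P\varphi\ra$ for $0\le i\le\ell$. Suppose that there is a first $i\le\ell$ with $m^{(i)}(t_1)\neq0$ in $L^2(\Xi)$. By Taylor's formula, the left-hand side of \eqref{mflat} is then asymptotic to a positive multiple of $h^{2i+3}$, which is impossible. In particular, $m^{(\ell)}(t_1)=0$.

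When $P=I$, we apply this conclusion with $\Delta\varphi$ in place of $\varphi$. In both cases, for every $\varphi\in C_0^\infty(B)$,
\begin{equation}\label{moment}
\int_0^{t_1}\rho(r)\la y(r),\Delta\varphi\ra\,dr=0\quad\mbox{a.s.},
\end{equation}
where $\rho(r)=M^{(\ell)}(t_1-r)$. From now on we only use that $\rho\in C^1([0,t_1])$ and $\rho(t_1)\ne0$.

\medskip
\emph{Step 3: the moment removes the Laplacian.}
Put $\theta(r)=\rho(r)+\int_r^{t_1}\rho(t)R(t-r)\,dt$. Then $\theta\in C^1([0,t_1])$ and $\theta(t_1)\ne0$. Since $y=w+R*w$, \eqref{moment} becomes
\begin{equation}\label{moment-w}
\int_0^{t_1}\theta(r)\la w(r),\Delta\varphi\ra\,dr=0 .
\end{equation}
Let again $s=t_1-h$. By \eqref{eq-y} and It\^o's formula,
\[
-\theta(s)\la y(s),\varphi\ra=\int_s^{t_1}\la\theta'y+\theta\,(M_0*y),\varphi\ra\,dt+\int_s^{t_1}\theta\la w,\Delta\varphi\ra\,dt+\int_s^{t_1}\theta\la ay,\varphi\ra\,dW .
\]
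By \eqref{moment-w}, the second integral equals $-\int_0^s\theta\la w,\Delta\varphi\ra\,dt$, which is $\cF_s$-measurable. So is the part of the first integral that comes from the values of $y$ on $(0,s)$. Define the $L^2(B)$-valued random variable
\[
\xi=\int_s^{t_1}\Big[\theta'(t)y(t)+\theta(t)\int_s^tM_0(t-r)y(r)\,dr\Big]dt+\int_s^{t_1}\theta ay\,dW .
\]
We have shown that $\la\xi,\varphi\ra$ is $\cF_s$-measurable for every $\varphi\in C_0^\infty(B)$. Hence $\xi$ is $\cF_s$-measurable. Lemma \ref{lem-orth}, now with $H=L^2(B)$, gives
\[
a_0^2\Big(\min_{[s,t_1]}\theta^2\Big)\,\E\int_s^{t_1}|y|_{L^2(B)}^2\,dt\le Ch\,\E\int_s^{t_1}|y|_{L^2(B)}^2\,dt,
\]
with $C$ independent of $h$. Since $\theta(t_1)\ne0$, the integral is zero for small $h$.
\end{proof}

\subsection{Propagation in space}

In a cylinder starting at $t_0>0$, the earlier history acts as an unknown source, so Lemma \ref{lem-det} does not apply to $\E w$. We apply it instead to the integrand in the martingale representation of $w$, as in the theory of backward stochastic Volterra equations \cite{Yo}. This integrand measures the response to the noise at one instant, and it has no history before that instant.

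\begin{proposition}\label{prop-space}
Let $[t_0,t_1]\times B$ be uncontrolled, and let $B'\subset B$ be a nonempty open set. If $y=0$ in $[t_0,t_1]\times B'$ a.s., then $y=0$ in $[t_0,t_1]\times B$ a.s.
\end{proposition}

\begin{proof}
By the martingale representation theorem,
\[
w(t)=\E w(t)+\int_0^t\psi(t,s)\,dW(s),
\]
and we set $\psi(t,s)=0$ for $s>t$. The map that takes a square integrable random variable to its integrand is linear and bounded. Therefore $\psi$ can be chosen in $L^2((0,T)^2\times\Xi;L^2(\Omega))$, and the map commutes with integration in $t$.

For $t\in(t_0,t_1)$, the restriction of $w(t)$ to $B'$ is $0$ if $P=I$, and is $\int_0^{t_0}M(t-r)y(r)\,dr$ if $P=\Delta$. In either case it is $\cF_{t_0}$-measurable. Hence, a.s.,
\begin{equation}\label{psi0}
\psi(t,s)=0\ \mbox{ in }B'\qquad\mbox{for a.e. }(t,s)\mbox{ with }t_0<s<t<t_1 .
\end{equation}

For $\varphi\in C_0^\infty(B)$ and $t\in(t_0,t_1)$, equation \eqref{eq-w} gives
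\[
\la w(t),\varphi\ra=\la w(t_0),\varphi\ra+\int_{t_0}^t\big[\la w,\Delta\varphi+c\varphi\ra+\la N*w,\varphi\ra\big]dr+\int_{t_0}^t\la ay,\varphi\ra\,dW .
\]
We identify the integrands of the two sides. Almost surely, for a.e.\ $t_0<s<t<t_1$,
\begin{align*}
\la\psi(t,s),\varphi\ra=\la a(s)y(s),\varphi\ra&+\int_s^t\la\psi(r,s),\Delta\varphi+c\varphi\ra\,dr\\
&+\int_s^t\!\!\int_s^rN(r-r')\la\psi(r',s),\varphi\ra\,dr'\,dr .
\end{align*}
Let $\varphi$ run through a countable subset of $C_0^\infty(B)$ that is dense in $H^2_0(B)$. By Fubini's theorem and \eqref{psi0}, for almost every point of $(t_0,t_1)\times\Xi$ the function $t\mapsto\psi(s+t,s)$ satisfies the hypotheses of Lemma \ref{lem-det}, with $\tau=t_1-s$ and $g=a(s)y(s)$. Thus $ay=0$ a.e.\ in $(t_0,t_1)\times B\times\Xi$. The conclusion follows from $|a|\ge a_0$ and the continuity of $y$ in time.
\end{proof}

\subsection{Propagation along curves}

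We now alternate the two propositions.

\begin{theorem}\label{thm-uc}
Let Assumption \ref{ass} hold, and let $u,v$ be supported in a closed set $K\subset\overline Q$. Let $\gamma\in C([0,T];\Omega)$ satisfy $(t,\gamma(t))\notin K$ for all $t$. If $y(T)=0$ a.s.\ in a neighborhood of $\gamma(T)$, then there is $r>0$ such that, a.s.,
\[
y(t)=0\ \mbox{ in }B(\gamma(t),r)\qquad\mbox{for all }t\in[0,T].
\]
In particular, $y_0=0$ near $\gamma(0)$.
\end{theorem}

\begin{proof}
By compactness we can choose $r>0$ and a partition $0=t_0<\dots<t_\nu=T$ with the following properties: $y(T)=0$ in $B(\gamma(T),r)$; each cylinder $[t_{i-1},t_i]\times B(\gamma(t_i),2r)$ is uncontrolled; and $|\gamma(t)-\gamma(t_i)|<r$ on $[t_{i-1},t_i]$.

Suppose that $y(t_i)=0$ in $B(\gamma(t_i),r)$. Proposition \ref{prop-time} shows that $y$ vanishes in $[t_{i-1},t_i]\times B(\gamma(t_i),r)$. Proposition \ref{prop-space} extends this to the ball $B(\gamma(t_i),2r)$, which contains $B(\gamma(t),r)$ for all $t\in[t_{i-1},t_i]$. We conclude by descending induction on $i$.
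\end{proof}

\begin{remark}\label{rem-rough}
The smoothness of $a$ was used only to obtain \eqref{moment}. Suppose that $a$ is merely bounded and progressively measurable, with $|a|\ge a_0$. Then Theorem \ref{thm-uc} still holds, provided that both identities in \eqref{target} hold near $\gamma(T)$ for some $\wt M\in C^1([0,T])$ with $\wt M(0)\ne0$.

Indeed, at time $T$ we have \eqref{moment} with $\rho=\wt M(T-\cdot)$. At each earlier time $t_*$ where Step 3 is needed, $y$ is already known to vanish in an uncontrolled cylinder $[t_*,t_*+\delta]\times B$. The equation then gives \eqref{moment} at $t_*$ with $\rho=M(t-\cdot)$, for any $t\in(t_*,t_*+\delta)$, and we choose $t$ with $M(t-t_*)\ne0$. This version applies to nonlinear diffusion terms $\sigma(y)$ with $a_0|y|\le|\sigma(y)|\le C|y|$.
\end{remark}

\section{Memory-type null controllability with moving controls}\label{s4}

Let $K\subset\overline Q$ be closed, and put $K_t=\{x\in\overline\Omega:(t,x)\in K\}$. Neighborhoods of $K$ are taken relative to $\overline Q$. For $t\in[0,T]$, define the \emph{escape set}
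\[
\cE_t=\big\{\gamma(t)\ :\ \gamma\in C([t,T];\Omega),\ \gamma(s)\notin K_s\mbox{ for all }s\in[t,T]\big\}.
\]
It is open, since a curve avoiding $K$ can be translated by any small vector. Also, $\cE_T=\Omega\setminus K_T$. Condition \eqref{curve} takes the following form.

\begin{assumption}\label{ass-geo}
For every $\gamma\in C([0,T];\Omega)$ there is $t\in[0,T]$ with $\gamma(t)\in K_t$. Equivalently, $\cE_0=\emptyset$.
\end{assumption}

For example, a hyperplane that moves continuously across $\Omega$ from one side to the other satisfies this assumption. In the language of sensor networks, it says that there is no evasion path \cite{AC}.

\subsection{Preliminaries on exponential polynomial kernels}\label{ss41}

An \emph{exponential polynomial} is a real solution of a homogeneous linear differential equation with constant coefficients. This class contains the kernels of \cite[Section 4]{CZZ} and all finite sums of exponentials.

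Let $M$ and $\wt M$ be exponential polynomials. They solve a common real equation
\begin{equation}\label{ode}
G^{(d)}+\sum_{j=1}^dp_jG^{(j-1)}=0,\qquad d\ge1 .
\end{equation}
Let $G$ be the solution with $G^{(j)}(0)=0$ for $j<d-1$ and $G^{(d-1)}(0)=1$. Then $G,G',\dots,G^{(d-1)}$ is a basis of the solutions. Put $z_j=G^{(j-1)}*y$ and $z=(z_1,\dots,z_d)$. There is $\mathbf m\in\R^d$ with $M*y=\mathbf m\cdot z$. With $\mathbf p=(p_1,\dots,p_d)$, equation \eqref{eq} for $v=0$ is equivalent to
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
dy=\big[\Delta y+P(\mathbf m\cdot z)+u\big]dt+ay\,dW,\\[1mm]
dz_j=z_{j+1}\,dt\quad(1\le j<d),\qquad dz_d=(y-\mathbf p\cdot z)\,dt,
\end{array}
\right.
\end{equation}
with Dirichlet conditions and initial value $(y_0,0)$.

We write $X=(y,z)$. The kernel $\wt M$ and all translates of $M$ solve \eqref{ode}. Hence $X(T)=0$ implies \eqref{target}, and also
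\begin{equation}\label{rest}
\int_0^TM(t-s)y(s)\,ds=0\quad\mbox{for all }t\ge T,\quad\mbox{a.s.}
\end{equation}
In that case the solution stays at zero after time $T$ without any control.

A \emph{trajectory} on $[s,t]$ is a solution $X$ of \eqref{sys}, for some $u\in L^2_\F(s,t;L^2(\Omega))$, whose components lie in $C_\F([s,t];L^2(\Omega))\cap L^2_\F(s,t;H_0^1(\Omega))$. It is \emph{free} if $u=0$. Trajectories can be added and concatenated. As in Section \ref{s2}, $w=y$ if $P=I$, and $w=y+\mathbf m\cdot z$ if $P=\Delta$. Finally, put $\cD_t=L^2(\Xi,\cF_t;D^{d+1})$.

\begin{lemma}\label{lem-free}
{\rm (i)} Each $X_s\in\cD_s$ is the initial value of a free trajectory on $[s,T]$ with $X(t)\in\cD_t$ for all $t$.

{\rm (ii)} For $y_0\in L^2(\Omega)$, the free trajectory starting from $(y_0,0)$ at time $0$ satisfies $X(t)\in\cD_t$ for all $t\in(0,T]$.

{\rm (iii)} Let $X$ be a free trajectory, and let $\chi\in C^\infty(\Omega)$ be bounded together with all its derivatives. Then $\chi X$ is a trajectory with control $u=-2\nabla\chi\cdot\nabla w-(\Delta\chi)w$.
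\end{lemma}

\begin{proof}
In the variables $(w,z)$, the free system has the form
\begin{equation}\label{sys-w}
dw=\big[\Delta w+L_1(w,z)\big]dt+aL_2(w,z)\,dW,\qquad dz=L_3(w,z)\,dt,
\end{equation}
where the $L_i$ are constant linear maps defined on $\R^{d+1}$. The heat semigroup is a strongly continuous contraction semigroup on $D$ with the norm $|\Delta\cdot|_{L^2(\Omega)}$, and multiplication by $a$ is uniformly bounded on $D$. Hence \eqref{sys-w} is well posed in $D^{d+1}$ \cite{DZ}. This proves (i).

For (ii), we solve the equation for $z$ and find $z_j=\vartheta_j*w$ with smooth functions $\vartheta_j$. In particular, $z_j\in C_\F([0,T];H_0^1(\Omega))$. For a.e.\ $s$ we have $w(s)\in L^2(\Xi;H^1_0(\Omega))$. The regularity result recalled in Section \ref{s2} then gives $w\in L^2_\F(s,T;D)$. Thus $w(t)\in L^2(\Xi;D)$ for a.e.\ $t$. Moreover, It\^o's formula applied to $r\mapsto\vartheta_j(t-r)w(r)$ yields
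\begin{align*}
\Delta z_j(t)=\vartheta_j(0)w(t)-\vartheta_j(t)y_0&+\int_0^t\big[\vartheta_j'(t-r)w-\vartheta_j(t-r)L_1(w,z)\big]dr\\
&-\int_0^t\vartheta_j(t-r)\,aL_2(w,z)\,dW(r).
\end{align*}
The right-hand side belongs to $L^2(\Xi;L^2(\Omega))$, so $z_j(t)\in L^2(\Xi;D)$ by elliptic regularity. Hence $X(t)\in\cD_t$ for a.e.\ $t$. By (i) and uniqueness, this holds for all $t>0$.

Assertion (iii) follows from the Leibniz formula for $\Delta(\chi w)$, since all other terms in \eqref{sys-w} commute with multiplication by $\chi$.
\end{proof}

The next lemma removes a state located inside the control region, together with its memory, without letting it spread. We use a feedback whose gain blows up at the final time, a device known from prescribed-time stabilization of finite-dimensional systems \cite{SWHK,LK}.

\begin{lemma}\label{lem-erase}
Let $0\le s<s'\le T$, let $F\subset\overline\Omega$ be closed, and let $X_s\in\cD_s$ vanish in $\Omega\setminus F$. There is a trajectory on $[s,s']$ with $X(s)=X_s$ and $X(s')=0$, whose control is supported in $[s,s']\times F$.
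\end{lemma}

\begin{proof}
Use the coordinates $\zeta=(z_1,\dots,z_d,y-\mathbf p\cdot z)$. Let $J\zeta=(\zeta_2,\dots,\zeta_{d+1},0)$, and let $\mathbf e$ be the last basis vector of $\R^{d+1}$. Suppose that $f\in L^2_\F(s,s';D)$ and that $\zeta\in C_\F([s,s'];D^{d+1})$ solves
\begin{equation}\label{chain}
d\zeta=(J\zeta+\mathbf ef)\,dt+\mathbf e\,ay\,dW,\qquad y=\zeta_{d+1}+\sum_{j=1}^dp_j\zeta_j .
\end{equation}
Then $X$ is a trajectory with the square integrable control
\begin{equation}\label{ctrl}
u=f+\sum_{j=1}^dp_j\zeta_{j+1}-\Delta y-P(\mathbf m\cdot z).
\end{equation}

Put $h=s'-t$, $\eta_j=h^{j-d-1}\zeta_j$ and $\Lambda=\operatorname{diag}(d,d-1,\dots,0)$. The pair $(\Lambda+J,\mathbf e)$ satisfies the Kalman rank condition. So there is $\mathbf k\in\R^{d+1}$ such that all eigenvalues of $A=\Lambda+J-\mathbf e\mathbf k^\top$ have real part less than $-1$. By Lyapunov's theorem, $\R^{d+1}$ has an inner product for which $(A\xi,\xi)\le-(\xi,\xi)$. Let $\|\cdot\|$ be the corresponding Hilbert norm on $D^{d+1}=\R^{d+1}\otimes D$.

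With the feedback $f=-h^{-1}\mathbf k\cdot\eta$, equation \eqref{chain} becomes
\[
d\eta=h^{-1}A\eta\,dt+\mathbf e\,ay\,dW,\qquad\mbox{where }\|\mathbf e\,ay\|\le C\|\eta\| .
\]
This linear equation in $D^{d+1}$ has bounded coefficients on compact subintervals of $[s,s')$. It therefore has a unique solution on $[s,s')$ with the initial value given by $X_s$. By It\^o's formula,
\[
\frac{d}{dt}\E\|\eta\|^2\le\Big(-\frac2h+C\Big)\E\|\eta\|^2,\qquad\mbox{hence}\qquad\E\|\eta(t)\|^2\le Ch^2 .
\]
It follows that $\E|f(t)|_D^2$ is bounded, and that the drift and the diffusion in \eqref{chain} are square integrable on $(s,s')$. Thus $\zeta$ extends to an element of $C_\F([s,s'];D^{d+1})$, and $\zeta(s')=0$.

The closed-loop equation contains no space derivative. Its restriction to the open set $\Omega\setminus F$ is a linear equation with zero initial value. Hence $\zeta=0$ there, and $u=0$ there by \eqref{ctrl}.
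\end{proof}

\subsection{Characterization of the controllable states}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Let Assumption \ref{ass} hold, let $M$ and $\wt M$ be exponential polynomials, and let $K\subset\overline Q$ be closed. For $y_0\in L^2(\Omega)$, the following statements are equivalent.
\begin{itemize}
\item[(i)] The state $y_0$ is null controllable from every neighborhood of $K$.
\item[(ii)] For every neighborhood $\cO$ of $K$ there is a control $u$ supported in $\cO$ such that the solution of \eqref{eq} with $v=0$ satisfies \eqref{target} and \eqref{rest}.
\item[(iii)] $y_0=0$ a.e.\ in $\cE_0$.
\end{itemize}
In particular, \eqref{eq} is null controllable, or memory-type null controllable, from every neighborhood of $K$ if and only if Assumption \ref{ass-geo} holds.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (i), and let $\gamma\in C([0,T];\Omega)$ avoid $K$. Its graph is compact, so it also avoids a closed neighborhood of $K$. Applying Theorem \ref{thm-uc} to controls supported in that neighborhood, we find that $y_0=0$ near $\gamma(0)$. This proves (iii).

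Now assume (iii), and let $\cO$ be a neighborhood of $K$. We construct a trajectory that vanishes on the escape set at each time of a fine partition.

\medskip
\emph{Step 1: the cut-off functions.}
Choose $r>0$ such that all points of $\overline Q$ at distance at most $3r$ from $K$ belong to $\cO$. Take a partition $0=t_0<\dots<t_\nu=T$ with steps at most $r$. For $0\le i<\nu$, put
\[
K^i=\bigcup_{t_i\le t\le t_{i+1}}K_t,\qquad F_i=\{x\in\overline\Omega:\operatorname{dist}(x,K^i)\le2r\},
\]
with $F_i=\emptyset$ if $K^i=\emptyset$. These sets are compact, and $[t_i,t_{i+1}]\times F_i\subset\cO$.

Let $U_i$ be the union of the connected components of $\Omega\setminus K^i$ that meet $\cE_{t_{i+1}}$, and let $V_i$ be the union of the other components. During $[t_i,t_{i+1}]$, any point of $U_i$ can be moved to a point of $\cE_{t_{i+1}}$ without leaving its component. Therefore
\begin{equation}\label{incl}
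U_i\subset\cE_{t_i}.
\end{equation}

Choose $\beta_i\in C^\infty(\R^n)$ equal to $0$ near $K^i$ and to $1$ on $\Omega\setminus F_i$. The indicator functions of $U_i$ and $V_i$ are locally constant in $\Omega\setminus K^i$. Hence $\beta_i\mathbf 1_{U_i}$ and $\chi_i:=\beta_i\mathbf 1_{V_i}$ are smooth in $\Omega$, have bounded derivatives, and are locally constant in $\Omega\setminus F_i$. Multiplication by either function preserves $D$. By construction,
\begin{equation}\label{chi}
\chi_i=1\ \mbox{ on }V_i\setminus F_i,\qquad \chi_i=0\ \mbox{ on }\cE_{t_{i+1}}\cup(K^i\cap\Omega).
\end{equation}

\medskip
\emph{Step 2: one time step.}
Let $s\in[t_i,t_{i+1})$, and let $X_s\in\cD_s$ vanish on $U_i\setminus F_i$. Since $\Omega\setminus F_i\subset U_i\cup V_i$, the state $(1-\chi_i)X_s$ vanishes in $\Omega\setminus F_i$. By Lemma \ref{lem-erase}, there is a trajectory $X^1$ that takes it to zero at time $t_{i+1}$. Let $X^2$ be the free trajectory starting from $X_s$, and put
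\[
X=X^1+\chi_iX^2\qquad\mbox{on }[s,t_{i+1}] .
\]
By Lemmas \ref{lem-free} and \ref{lem-erase}, $X$ is a trajectory with $X(s)=X_s$, and its control is supported in $[s,t_{i+1}]\times F_i\subset\cO$. Its final value $\chi_iX^2(t_{i+1})$ belongs to $\cD_{t_{i+1}}$. By \eqref{chi}, this value vanishes on $\cE_{t_{i+1}}\cup(K^i\cap\Omega)$.

\medskip
\emph{Step 3: iteration.}
Let $X^0$ be the free trajectory starting from $(y_0,0)$. On $[0,t_1/2]$ put $X=(1-\beta_0\mathbf 1_{U_0})X^0$. By (iii) and \eqref{incl}, $X(0)=(y_0,0)$. By Lemma \ref{lem-free}, $X$ is a trajectory with control supported in $[0,t_1/2]\times F_0$, and $X(t_1/2)\in\cD_{t_1/2}$. Moreover, $X(t_1/2)$ vanishes on $U_0\setminus F_0$.

We apply Step 2 on $[t_1/2,t_1]$, and then on each following interval of the partition. This is possible because $X(t_i)$ vanishes on $\cE_{t_i}$, which contains $U_i$. At the end, $X(T)$ vanishes on $\cE_T\cup(K^{\nu-1}\cap\Omega)$. This set is $\Omega$, since $\cE_T=\Omega\setminus K_T$ and $K_T\subset K^{\nu-1}$. Hence $X(T)=0$, which proves (ii).

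The last assertion of the theorem follows because $\cE_0$ is open.
\end{proof}

A control region that never cuts or fills the domain can act only on the states it contains initially.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold. Suppose either that $K_t$ is independent of $t$, or that $\Omega\setminus K_t$ is nonempty and connected for every $t\in[0,T]$. Then $\cE_0=\Omega\setminus K_0$, and every state that is null controllable from $K$ vanishes a.e.\ in $\Omega\setminus K_0$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm-uc}, it suffices to identify $\cE_0$. In the first case we use constant curves.

In the second case, we first note that $\cE_t$ is either empty or equal to $\Omega\setminus K_t$. This is clear for $t=T$. Let $t<T$, let $\gamma\in C([t,T];\Omega)$ avoid $K$, and let $x\in\Omega\setminus K_t$. A path joining $x$ to $\gamma(t)$ in $\Omega\setminus K_t$ has a connected open neighborhood $V\subset\Omega$ such that, for small $\delta>0$, $[t,t+\delta]\times V$ misses $K$ and $\gamma(t+\delta)\in V$. Hence $x\in\cE_t$.

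Let $t_*=\inf\{t:\cE_t\ne\emptyset\}$ and pick $x\in\Omega\setminus K_{t_*}$. There is $\delta>0$ such that $x\notin K_t$ whenever $|t-t_*|\le\delta$. Choose $t'\in[t_*,t_*+\delta]$ with $\cE_{t'}\neq\emptyset$. Then $x\in\cE_{t'}$, and so $x\in\cE_t$ for $\max(0,t_*-\delta)\le t\le t'$. This forces $t_*=0$ and $\cE_0\ne\emptyset$.
\end{proof}

\begin{remark}\label{rem-ball}
Let $\Omega$ be a ball in $\R^n$, $n\ge2$, and take $P=I$ and $M\equiv1$. Let $K_t$ be the intersection of $\overline\Omega$ with a smaller closed ball that moves continuously and whose interior visits every point of $\overline\Omega$. For $a\equiv0$, every initial state is null controllable from $K$, by \cite[Theorem 1.5]{WZZ2} and duality. For any constant $a\ne0$, Corollary \ref{cor} shows that a null controllable state must vanish outside $K_0$. The speed of the ball, the number of its passages and the size of $T$ make no difference.
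\end{remark}

\begin{remark}\label{rem-pos}
The proof that (iii) implies (ii) uses only one property of the diffusion term: it is a linear combination of the components of $X$, with progressively measurable coefficients bounded in $W^{2,\infty}(\Omega)$. This implication therefore also holds for a diffusion term $ay+\widehat M*y$, with $\widehat M$ an exponential polynomial, and it needs no lower bound on $|a|$. For $a\equiv0$ it gives the controllability theorem of \cite[Section 4]{CZZ} from the last of its five geometric conditions alone.
\end{remark}

\subsection{Other analytic kernels}

Proposition \ref{prop-time} also restricts the kernel. Once the control has left a region for the last time, the memory must remain zero there for a whole time interval. For many kernels this is impossible.

\begin{theorem}\label{thm-ker}
Let Assumption \ref{ass} hold, and let $M$ be of one of the following two types:
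\begin{itemize}
\item[(a)] $M$ extends to an entire function of exponential type and is not an exponential polynomial;
\item[(b)] $M(t)=\int_{[0,\infty)}e^{-\lambda t}d\mu(\lambda)$, where $\mu$ is a positive measure with finite moments of all orders, whose support has a finite accumulation point.
\end{itemize}
If $y_0$ is null controllable from the closed set $K$, then $Py_0=0$ in $\Omega\setminus K_T$, in the sense of distributions. In particular, if $\Omega\setminus K_T\ne\emptyset$, then \eqref{eq} is not null controllable from $K$.
\end{theorem}

\begin{proof}
Each point of $\Omega\setminus K_T$ is the center of a ball $B$ such that $[\tau,T]\times B$ is uncontrolled for some $\tau\in(0,T)$. By Proposition \ref{prop-time}, $y=0$ in this cylinder. Fix $\varphi\in C_0^\infty(B)$, and consider the continuous function $\phi(s)=\E\la y(s),P\varphi\ra$. The equation gives
\begin{equation}\label{mp}
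\int_0^\tau M(t-s)\phi(s)\,ds=0
\end{equation}
for $t\in(\tau,T)$, and hence for all $t>\tau$ by analyticity. Since $\phi(0)=\la y_0,P\varphi\ra$, it suffices to show that the entire function $\Phi(\lambda)=\int_0^\tau e^{-\lambda s}\phi(s)\,ds$ is zero. Suppose that it is not.

In case (a), the Borel transform $\mathcal B(\lambda)=\sum_{j\ge0}M^{(j)}(0)\lambda^{-j-1}$ converges for large $|\lambda|$, and $M(t)=\frac1{2\pi i}\oint e^{\lambda t}\mathcal B(\lambda)\,d\lambda$, the integral being over a large circle. By \eqref{mp}, the entire function $t\mapsto\oint e^{\lambda t}\mathcal B(\lambda)\Phi(\lambda)\,d\lambda$ is zero. Differentiating at $t=0$, we see that the Laurent series of $\mathcal B\Phi$ has no negative powers. Thus $\mathcal B\Phi$ extends to an entire function, and $\mathcal B$ extends meromorphically to $\mathbb C$. Being holomorphic at infinity, $\mathcal B$ is rational. By the residue theorem $M$ is an exponential polynomial, a contradiction.

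In case (b), the function $e^{-\lambda\tau}\Phi(-\lambda)$ is bounded on $[0,\infty)$. By \eqref{mp}, the finite measure $e^{-\lambda\tau}\Phi(-\lambda)\,d\mu(\lambda)$ has zero Laplace transform. Hence $\Phi(-\lambda)=0$ on the support of $\mu$. This is impossible, because the zeros of $\Phi$ are isolated.
\end{proof}

Examples are $(\sin t)/t$ for type (a), and $(1+t)^{-\alpha}$ with $\alpha>0$ for type (b). If $\Omega\setminus K_T\neq\emptyset$, the same is true for all sufficiently small closed neighborhoods of $K$. Theorems \ref{thm-main} and \ref{thm-ker} therefore give the following classification.

\begin{corollary}
Let $a$ be as in Assumption \ref{ass}, let $M\not\equiv0$ be entire of exponential type, and let $K\subset\overline Q$ be closed with $\Omega\setminus K_T\ne\emptyset$. Then \eqref{eq} is null controllable from every neighborhood of $K$ if and only if $M$ is an exponential polynomial and Assumption \ref{ass-geo} holds.
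\end{corollary}

\section{Further comments}\label{s5}

We end with some questions that our arguments do not settle.

\begin{itemize}
\item Assumption \ref{ass-geo} is necessary for every kernel in Assumption \ref{ass}, but we have proved sufficiency only for exponential polynomials. Infinite sums $\sum c_je^{-\lambda_jt}$ with $c_j>0$ and $\lambda_j\to\infty$ are covered by neither Theorem \ref{thm-main} nor Theorem \ref{thm-ker}. Kernels that are singular or flat at the origin have not been treated.

\item The lower bound on $|a|$ is used in both propagation results. If the noise acts only in part of $Q$, it would be interesting to find a geometric condition that interpolates between covering and Assumption \ref{ass-geo}.

\item Lemma \ref{lem-det} relies on a transform in time that commutes with the elliptic part of the equation. Necessity for time-dependent or random potentials, nonlinear drifts, or space-dependent kernels as in \cite{SV} would require another argument.

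\item Theorem \ref{thm-main} concerns neighborhoods of $K$. We have not determined when the control can be supported in $K$ itself, nor how its cost grows as the neighborhood shrinks.

\item Our negative results exclude reaching zero almost surely with square integrable controls. They do not address reaching zero with positive probability, or approximately. In the situation of Remark \ref{rem-ball}, it is natural to ask for the smallest error attainable at a given cost as $a\to0$.
\end{itemize}

\end{document}
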